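# The value and the tractability of random polynomial zero-sum games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Particle methods have been observed to find mixed Nash equilibria of random polynomial games on high-dimensional spheres. We determine when this is possible. For rotation-invariant Gaussian losses of arbitrary degree, under a parity condition on the interaction terms, we compute the limiting value of the game and describe its approximate equilibria. An explicit concavity criterion then separates two phases. In the first, an $\varepsilon$-equilibrium can be found with a number of particles and of gradient evaluations independent of the dimension. In the second, every method whose particles depend Lipschitz-continuously on the loss has Nikaido-Isoda error bounded away from zero, even with exponentially many optimally weighted particles. This covers Langevin and Wasserstein-Fisher-Rao descent-ascent over dimension-free horizons. The second phase contains games whose loss is easy to optimize.

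## 1 Introduction

Continuous zero-sum games on compact spaces have mixed Nash equilibria (MNE) without any convexity assumption. To compute one, a natural approach is to represent each mixed strategy by weighted particles. If the particles are fixed, their number must in general grow exponentially with the dimension.

Domingo-Enrich, Jelassi, Mensch, Rotskoff and Bruna (2020) therefore let the particles move, by Langevin descent-ascent (L-DA) or Wasserstein-Fisher-Rao descent-ascent (WFR-DA). On random low-degree polynomial games on spheres, they observed that 50 moving particles keep the error small in dimensions where fixed particles fail. Their theorems do not explain this observation. It raises three questions. What do the equilibria of such games look like? Why do so few particles suffice? For which games can moving particles overcome the curse of dimensionality?

**Contributions.** We answer these questions for a Gaussian ensemble of polynomial games of arbitrary degree.

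- We give an exact formula for the limiting value. The two players are coupled through two scalar equations (Theorem 1).
- We show that approximate equilibria have essentially unique barycenters. A dimension-free number of particles, placed in orthogonal directions around these barycenters, forms an $\varepsilon$-MNE (Theorem 2).
- We give a necessary and sufficient condition for Lipschitz particle methods to reach arbitrarily small error, together with an algorithm that does so whenever the condition holds (Theorem 3).

## 2 Related work

**Particle approaches for two-player games.** Following Hsieh et al. (2019) and Domingo-Enrich et al. (2020), global convergence was proved for two-timescale and time-averaged Langevin dynamics (Ma and Ying, 2022; Lu, 2023; Lu and Monmarché, 2025). Local convergence is known for a WFR proximal method (Wang and Chizat, 2022) and for L-DA (Seo et al., 2026). Globally, L-DA can oscillate (Mourrat and Pillaud-Vivien, 2026). For nonconvex losses, the global guarantees rest on log-Sobolev constants or coverings whose cost is in general exponential in the dimension. We instead fix the accuracy and let the dimension grow.

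**Random games.** The value of random matrix games was studied by Berg and Engel (1998) and Cosson and Massoulié (2026). Varga (1998) and Ichikawa and Hukushima (2024) treat min-max problems by the replica method. We know of no earlier formula for the mixed value of polynomial games of general degree.

**Spherical spin glasses.** With one player, our problem is the optimization of a spherical spin glass. Its ground state energy is known (Chen and Sen, 2017; Jagannath and Tobasco, 2017), and so is the energy reachable by Lipschitz algorithms (Subag, 2021; Huang and Sellke, 2023a). We use these results and those of Huang and Sellke (2023b, 2023c, 2024), as stated in Appendix A. We also borrow three techniques: averaging over orthogonal replicas (Subag, 2018), Hessian descent (Subag, 2021), and comparison with a planted model through the Kac–Rice formula (as in Huang, 2024). What is new is the reduction of the game to two one-player problems, and the inequality that rules out all profitable deviations.

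## 3 Problem setup and balance equations

**Notation.** Both players choose points of the unit sphere $S\subset\mathbb R^d$. Player $x$ minimizes a loss $\ell$ and player $y$ maximizes it. We extend $\ell$ bilinearly to probability measures and write
$$\mathrm{val}(\ell)=\min_\mu\max_\nu\ell(\mu,\nu),\qquad \mathrm{NI}(\mu,\nu)=\max_y\ell(\mu,y)-\min_x\ell(x,\nu).$$
An $\varepsilon$-MNE is a pair with $\mathrm{NI}\le\varepsilon$. "Whp" means with probability tending to one as $d\to\infty$. Constants $C,c>0$ depend only on the polynomial $\xi$ below.

### 3.1 Random polynomial games

Let $\xi(s,t)=\sum_{p+q\ge1}c_{pq}s^pt^q$ be a polynomial with nonnegative coefficients. Let $G=(G_{pq})$ be tensors with independent standard Gaussian entries, and set
$$\ell(x,y)=\frac1{\sqrt d}\sum_{p,q}\sqrt{c_{pq}}\,\langle G_{pq},x^{\otimes p}\otimes y^{\otimes q}\rangle .$$
Thus $\mathbb E\,\ell(x,y)\ell(x',y')=\xi(\langle x,x'\rangle,\langle y,y'\rangle)/d$, and the range of $\ell$ on $S\times S$ is of order one. We write $\|G\|$ for the Euclidean norm of all the entries, and $\xi_s,\xi_{st},\dots$ for partial derivatives.

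**Assumption 1.** (i) $c_{10},c_{01},c_{11}>0$, and $c_{p0},c_{0q}>0$ for some $p,q\ge2$. (ii) If $p,q\ge1$ and $c_{pq}>0$, then each of $p,q$ is either 1 or even.

Part (i) can be arranged by an arbitrarily small perturbation. Part (ii) places no restriction on terms that involve only one player.

### 3.2 Balance equations

Let $f$ be a polynomial with nonnegative coefficients. For $q\in[0,1)$ and $h\ge0$, define
$$Q(f;q,h)=\inf_\varphi\frac12\Big[h\varphi(q)+\int_q^1\Big(f''\varphi+\frac1\varphi\Big)\Big],\tag{1}$$
where $\varphi$ ranges over positive, concave, nonincreasing functions on $[q,1)$. Set $Q(f;1,h)=0$.

When $f$ has degree at least two and $q\in(0,1]$, let $\varphi$ denote the minimizer for $h=0$ (see Lemma 1), and put
$$B=Q(f;q,0),\qquad\sigma=\varphi(q),\qquad\chi=\sqrt{q/f'(q)},\qquad\Delta=\Big(\frac1\chi-\frac1\sigma\Big)_+\big(1-\chi\sigma f''(q)\big).$$
For $q=1$ we take $\sigma=f''(1)^{-1/2}$.

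Given $(a,b)\in(0,1]^2$, a subscript $x$ on these quantities refers to $(f,q)=(\xi(\cdot,b),a)$. A subscript $y$ refers to $(f,q)=(\xi(a,\cdot),b)$. Define the *reaction functions*
$$\psi_x(s)=\chi_y\,\xi_t(s,b)+\int_b^1\xi_{tt}(s,t)\varphi_y(t)\,dt,\qquad \psi_y(t)=\chi_x\,\xi_s(a,t)+\int_a^1\xi_{ss}(s,t)\varphi_x(s)\,ds .$$
The *balance equations* are
$$\Delta_x\ge\psi_x'(a),\ \text{with equality if }a<1;\qquad \Delta_y\ge\psi_y'(b),\ \text{with equality if }b<1.\tag{2}$$

The numbers $a,b$ will be the squared norms of the equilibrium barycenters. The quantity $\Delta$ is a player's marginal gain from aligning with its own barycenter, and $\psi'$ is the marginal penalty that the opponent imposes for doing so.

## 4 Equilibrium analysis

Assumption 1 holds throughout this section.

### 4.1 The value of the game

**Theorem 1.** *The system (2) has a unique solution $(a,b)\in(0,1]^2$. As $d\to\infty$, $\mathrm{val}(\ell)$ converges in probability to*
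$$V=\Big(\sqrt{b\,\xi_t(a,b)}+B_y\Big)-\Big(\sqrt{a\,\xi_s(a,b)}+B_x\Big).$$

The proof is in Appendix C. In each bracket, the square root comes from the position of the barycenter and $B$ from the spread of the strategy around it.

### 4.2 Structure of the equilibria

Let $m=(m_x,m_y)$ be the barycenters of any exact MNE. Define the *defects*
$$D_x(x)=|\langle x,m_x\rangle-a|+\big(\ell(x,m_y)-\ell(m)+B_x\big)_+,$$
$$D_y(y)=|\langle y,m_y\rangle-b|+\big(\ell(m)+B_y-\ell(m_x,y)\big)_+ .$$
An *$(n,\delta)$-frame* for player $x$ is a family $x_1,\dots,x_n\in S$ with $D_x(x_i)\le\delta$ for all $i$ and $|\langle x_i,x_j\rangle-a|\le\delta$ for $i\ne j$. Frames for player $y$ are defined likewise. We identify a frame with the uniform measure on its points.

**Theorem 2.** *For every $\varepsilon>0$ there are $n$ and $\delta>0$, independent of $d$, such that the following hold whp.*

1. *$|m_x|^2$ and $|m_y|^2$ are within $\varepsilon$ of $a$ and $b$. The barycenters of every $\delta$-MNE are within $\varepsilon$ of $m$.*
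2. *Both players have $(n,\delta)$-frames, and every pair of such frames is an $\varepsilon$-MNE.*
3. *For all $\mu,\nu$,*
$$\int D_x^2\,d\mu+\int D_y^2\,d\nu\le C\,\mathrm{NI}(\mu,\nu)+\varepsilon .$$

The proof is in Appendix C. Part 1 shows that player $x$ is asymptotically pure exactly when $a=1$. Part 2 explains why few particles suffice.

Part 3 explains why the particles must move. By rotation invariance, the direction of $m_x$ can be taken uniform. Among $e^{cd}$ particles drawn independently of $G$, whp none has $\langle x,m_x\rangle\ge a/2$. Every weighting of them then has $\mathrm{NI}\ge c$.

### 4.3 A sharp criterion for particle methods

**Definition 1.** A randomized method with output $(\mu,\nu)$ is *$L$-stable with $N$ particles* if there are maps $A_1,\dots,A_N$ into $\mathbb R^d$, which may depend on the random seed, such that
$$|A_i(G)-A_i(G')|\le L\|G-G'\|/\sqrt d\quad\text{for all }G,G',$$
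and whp $\mu$ and $\nu$ are supported on $\{A_1(G),\dots,A_N(G)\}$. The weights may depend on $G$ arbitrarily.

L-DA and WFR-DA, run for a fixed number of iterations with or without time averaging, are stable. Their constant $L$ is independent of the dimension and of the number of particles (Lemma 7).

Define the *gap* $g=g_x+g_y$ by
$$g_x=B_x-\int_a^1\sqrt{\xi_{ss}(s,b)}\,ds,\qquad g_y=B_y-\int_b^1\sqrt{\xi_{tt}(a,t)}\,dt .$$
By Lemma 1, both terms are nonnegative, and $g=0$ if and only if
$$\xi_{ss}(\cdot,b)^{-1/2}\text{ is concave on }[a,1]\quad\text{and}\quad\xi_{tt}(a,\cdot)^{-1/2}\text{ is concave on }[b,1].\tag{3}$$
A condition on an interval reduced to a point holds vacuously.

**Theorem 3.**

1. *Suppose (3) holds. For every $\varepsilon>0$ there is a stable method that outputs an $\varepsilon$-MNE whp. Its stability constant, its number of particles and its number of gradient evaluations depend only on $\varepsilon$ and $\xi$.*
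2. *Suppose (3) fails. For every $L$ there is $c_L>0$ such that every $L$-stable method with at most $e^{c_Ld}$ particles satisfies $\mathrm{NI}(\mu,\nu)\ge c\,g^2$ whp. The constant $c$ does not depend on $L$.*

The proof is in Appendix D. The algorithm first locates the barycenters and then moves each particle outward along directions of favorable curvature. When (3) fails, L-DA and WFR-DA have the same positive error floor for every fixed number of iterations.

## 5 Examples

**Quadratic games.** Consider the benchmark loss $\ell_a$ of Domingo-Enrich et al. (2020), divided by $\sqrt d$ and without its one term that is not rotation invariant. It has $\xi=s+t+st+s^2+t^2$. Equations (2) give $1/\chi=1+\sqrt2$ and $a=b=2^{-3/2}$. The equilibrium is mixed, and (3) holds.

**Competition creates hardness.** Let $\xi=h(s+t)+\gamma^2st+s^3+t^3$ with $h,\gamma>0$. Uniqueness and symmetry give $a=b$. The pair $(1,1)$ solves (2) exactly when $\sqrt{h+\gamma^2+3}\ge\sqrt6+\gamma$. Since $(6s)^{-1/2}$ is strictly convex, stable methods reach arbitrarily small error if and only if
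$$h\ge3+2\sqrt6\,\gamma .$$

In contrast, as soon as $h>3$, Lipschitz algorithms minimize $\ell$ jointly in $(x,y)$ to any fixed accuracy. They also find approximate best responses to any strategy chosen independently of $G$. Both facts follow from Huang and Sellke (2023b, 2024), as these landscapes are strictly super-solvable in their sense. For $3<h<3+2\sqrt6\gamma$, optimization is therefore easy while equilibrium computation is hard for stable methods.

**Quartic games.** Let $\xi=h(s+t)+\gamma^2st+s^2+t^2+\kappa(s^4+t^4)$, with $\gamma$ large enough that $a=b<1$. Then (3) holds exactly when $\kappa\le1/12$. The tractable phase thus includes mixed equilibria of higher-degree games.

## 6 Conclusions and future work

In this ensemble, an approximate equilibrium can always be represented by a dimension-free number of particles. Whether a stable method can find them is decided by (3).

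Three limitations remain. First, the lower bound concerns stable methods, not all polynomial-time algorithms. Second, we do not show that L-DA or WFR-DA themselves succeed throughout the tractable phase. Third, we assume a parity condition. It is used only to ensure that $\psi_x$ and $\psi_y$ lie above their tangents at $a$ and $b$. With odd interactions, a player can cancel a third moment while keeping a nonzero mean, and we expect equilibria with several clusters.

## A Preliminaries

### A.1 Known results

We use two standard regularity bounds throughout. Whp, $\ell$ and its derivatives of order at most three have operator norm at most $C$ on $\{|x|,|y|\le2\}$ (Huang and Sellke, 2024, Proposition 1.6). Deterministically, moving $G$ by $\eta\sqrt d$ changes them by at most $C\eta$.

An *$(f,q,h)$-glass* is a centered Gaussian polynomial in $v\in\mathbb R^{d'}$, $d'\in\{d-1,d\}$, with covariance
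$$d^{-1}\big[f(q+R)-f(q)-f'(q)R+hR\big],\qquad R=\langle v,v'\rangle .$$
We consider it on the sphere $|v|^2=1-q$. After rescaling $v$, it is a mixed spherical spin glass, with no external field if $h=0$.

**Fact 1** (Chen and Sen, 2017, Theorem 1). Its maximum converges to $Q(f;q,h)$, in probability and, by Gaussian concentration, in $L^1$.

**Fact 2** (Huang and Sellke, 2023c, Corollary 1.7 and Remark 1.8). Let $h=0$, and fix $n$ and $\delta>0$. Whp the sphere contains $n$ points with values at least $Q(f;q,0)-\delta$ and pairwise inner products in $[-\delta,\delta]$.

**Fact 3** (Huang and Sellke, 2023a, Theorem 1, one species). Let $h=0$. Consider an $L/\sqrt d$-Lipschitz map from the standard Gaussian coefficients of the glass to the ball $|v|^2\le1-q$. For large $d$, the value at its output exceeds $\int_q^1\sqrt{f''}+\delta$ with probability at most $e^{-c'd}$, where $c'>0$ depends only on $f,q,L,\delta$.

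For $(a,b)\in(0,1]^2$, let $\mathcal Z=\{z=(z_x,z_y):|z_x|^2=a,\ |z_y|^2=b\}$. With derivatives of $\xi$ evaluated at $(a,b)$, set
$$M=\begin{pmatrix}\chi_x^{-2}-\xi_{ss}&-\xi_{st}\\-\xi_{st}&\chi_y^{-2}-\xi_{tt}\end{pmatrix},\qquad \Lambda(z)=(-\lambda_xz_x,\ \lambda_yz_y),$$
$$\lambda_x=\chi_x^{-1}+\chi_x\xi_{ss}-\chi_y\xi_{st},\qquad\lambda_y=\chi_y^{-1}+\chi_y\xi_{tt}-\chi_x\xi_{st}.$$

**Fact 4** (Huang and Sellke, 2023b, Theorems 1.5(a) and 1.6; 2024, Sections 3.1–3.2 and Remark 3.1). Suppose that $c_{pq}>0$ whenever $1\le p+q\le3$, and that $M\succ0$. Then:

- The expected number of critical points of $\ell|_{\mathcal Z}$ is $e^{o(d)}$.
- Whp one of them, $z^*$, satisfies $|\nabla\ell(z^*)-\Lambda(z^*)|=o(1)$, where $\nabla$ is the Euclidean gradient.
- For each $\eta>0$, an approximate message passing iteration returns whp a point within $\eta$ of $z^*$, using a number of gradient evaluations independent of $d$.

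These are their results for the two-species mixture $\xi(as,bt)$ and the sign pattern $(-,+)$. The condition $M\succ0$ is their strict super-solvability.

**Fact 5** (Aizenman et al., 2017). Add any deterministic symmetric matrix to a normalized GOE matrix of size $k$. The expected number of eigenvalues in an interval $I$ is at most a universal constant times $k|I|$.

**Fact 6** (Liaw et al., 2017, with Gaussian concentration). Let $A$ have $d-O(1)$ rows and independent $N(0,1/d)$ entries. Let $T$ be a set of radius $O(1)$ with Gaussian width at most $w\sqrt d$. Then whp $|Au|\ge|u|-Cw-o(1)$ for all $u\in T-T$.

### A.2 The variational problem

**Lemma 1.** *Let $f$ have degree at least two, and let $q\in(0,1)$.*

1. *Problem (1) has a unique minimizer, and it satisfies $\varphi(q)^2f''(q)\le1$. If $h=0$, then $\int_q^1f''\varphi=B$.*
2. *$B\ge\int_q^1\sqrt{f''}$, with equality if and only if $(f'')^{-1/2}$ is concave on $[q,1]$.*
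3. *Under Assumption 1, the system (2) has a solution. Every solution satisfies $\chi_x<\sigma_x$, $\chi_y<\sigma_y$ and $M\succ0$.*

*Proof.* (1) Since $f''$ is nondecreasing, truncating $\varphi$ at $f''(q)^{-1/2}$ strictly lowers the functional whenever $\varphi(q)$ exceeds that level. Uniformly bounded, nonnegative, concave, nonincreasing functions form a compact set for locally uniform convergence on $[q,1)$. Fatou's lemma gives a minimizer, and strict convexity gives uniqueness. For $h=0$, optimality under $\varphi\mapsto\theta\varphi$ gives $\int f''\varphi=\int1/\varphi=B$.

(2) We have $f''\varphi+1/\varphi\ge2\sqrt{f''}$, with equality only for $\varphi=(f'')^{-1/2}$, and the infimum is attained.

(3) Rescale $[q,1]$ to $[0,1]$. Each of $\varphi_x,\varphi_y$ becomes the minimizer of $\int_0^1(w\varphi+1/\varphi)$, where $w(u)=f''(q+(1-q)u)$. This agrees with our convention at $q=1$. By Assumption 1(i), $cu^k\le w(u)\le C$ for some $k$, uniformly in $(a,b)$. Compare with the constant function $1$ and use $(1-u)\varphi(0)\le\varphi(u)\le\varphi(0)$. This gives $c\le\sigma_x,\sigma_y\le C$. Compactness and uniqueness then show that all terms in (2) are continuous in $(a,b)$.

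The terms $\psi_x'(a)$ and $\psi_y'(b)$ are bounded. Since $\chi_x\le\sqrt{a/c_{10}}$, we have $\Delta_x\to\infty$ as $a\to0$, uniformly in $b$. The same holds for $\Delta_y$ as $b\to0$. For small $a_0$, apply Brouwer's theorem to the projection onto $[a_0,1]^2$ of
$$\big(a+\Delta_x-\psi_x'(a),\ b+\Delta_y-\psi_y'(b)\big).$$
A fixed point has no coordinate equal to $a_0$, so it solves (2).

At any solution, $\Delta_x\ge\chi_y\xi_{st}>0$. Hence $\chi_x<\sigma_x$, and
$$\chi_y\xi_{st}\le\Delta_x=(1-\chi_x/\sigma_x)(\chi_x^{-1}-\sigma_x\xi_{ss})<\chi_x^{-1}-\chi_x\xi_{ss}.$$
Together with the same bound for $y$, this says that $M(\chi_x,\chi_y)^\top$ has positive entries. A symmetric matrix with nonpositive off-diagonal entries that maps a positive vector to a positive vector is positive definite. ∎

## B The planted model

In Lemmas 2 and 3 we assume only $c_{10},c_{01}>0$ and $M\succ0$. For $z\in\mathcal Z$, let $\mathbb P_z$ be the law of $G$ conditioned on $\nabla\ell(z)=\Lambda(z)$. It is a standard Gaussian measure on an affine subspace.

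The linear terms of $\ell$ give $\mathrm{Cov}(\nabla\ell(z))\succeq(c/d)I$. Changing the prescribed gradient by a vector $u$ therefore translates the conditional law of $G$ by a vector of norm at most $C|u|\sqrt d$. In particular, the regularity bounds also hold whp under $\mathbb P_z$.

### B.1 Transfer to the original model

**Lemma 2.** *For every $\eta>0$ there is a random point $z^*\in\mathcal Z$, depending on $G$ and on independent noise, with the following properties.*

1. *Let $(E_z)_{z\in\mathcal Z}$ be a Borel family of sets with $\mathbb P_z(E_z)\ge1/2$ for all $z$. Then whp $\mathrm{dist}(G,E_{z^*})\le\eta\sqrt d$. The probability bound is uniform over such families.*
2. *Whp, a point of $\mathcal Z$ within $\eta$ of $z^*$ can be computed with a number of gradient evaluations independent of $d$.*

*Proof.* Let $\ell'$ be an independent loss containing all monomials of total degree two and three, and put $\ell^\theta=\ell+\theta\ell'$. For small $\theta>0$, Fact 4 applies to $\ell^\theta$. It provides $z^*$ and part 2. It also shows that whp $|\nabla\ell(z^*)-\Lambda(z^*)|\le C\theta$.

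Call $z$ *bad* if $|\nabla\ell(z)-\Lambda(z)|\le C\theta$ and $\mathrm{dist}(G,E_z)>\eta\sqrt d$. Fix $z$, and condition on $\ell'$ and $\nabla\ell(z)$. If the first inequality holds and $\theta$ is small enough, the law of $G$ is a translate of $\mathbb P_z$ by at most $\eta\sqrt d/2$. Gaussian isoperimetry gives
$$\mathbb P\big(z\text{ bad}\mid\nabla\ell^\theta(z)\big)\le e^{-\eta^2d/8}.\tag{4}$$

Now condition on $\nabla\ell^\theta(z)$. The Riemannian Hessian $H$ of $\ell^\theta|_{\mathcal Z}$ at $z$ is a deterministic diagonal matrix plus a symmetric Gaussian matrix. The latter has independent entries up to symmetry, with variances of exact order $1/d$, and its law does not depend on the conditioning. So $H$ is a fixed positive multiple of a GOE matrix plus an independent matrix.

For $\tau>0$, let $\Sigma_\tau=\sum_i\log\max(|\lambda_i(H)|,\tau)$. This is a $C/\tau$-Lipschitz function of standard Gaussian variables, so
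$$\big(\mathbb E\det{}^2H\big)^{1/2}\le\exp\big(\mathbb E\Sigma_\tau+C/\tau^2\big).$$
By Fact 5,
$$\mathbb E\Sigma_\tau-\mathbb E\log|\det H|=\int_0^\tau\mathbb E\,\#\{i:|\lambda_i(H)|\le r\}\,\frac{dr}r\le C_\theta\tau d .$$
Take $\tau=d^{-1/3}$ and apply Jensen's inequality. We obtain $(\mathbb E\det^2H)^{1/2}\le e^{o(d)}\,\mathbb E|\det H|$, uniformly in the conditioning. By Cauchy–Schwarz and (4),
$$\mathbb E\big[|\det H|\,\mathbf 1_{z\text{ bad}}\mid\nabla\ell^\theta(z)\big]\le e^{-\eta^2d/16+o(d)}\,\mathbb E\big[|\det H|\mid\nabla\ell^\theta(z)\big].$$

Integrate this inequality in the Kac–Rice formula. The expected number of bad critical points of $\ell^\theta|_{\mathcal Z}$ is at most $e^{-\eta^2d/16+o(d)}$ times the expected total number, which is $e^{o(d)}$ by Fact 4. Hence whp $z^*$ is not bad. ∎

### B.2 The best response on a slice

In this subsection, $f=\xi(a,\cdot)$ and $\varphi,B,\sigma,\chi,\Delta$ refer to $(f,b)$. For $|t|\le\sqrt b$, put
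$$\rho=\frac{t^2}b,\qquad h(t)=f'(\rho)-\frac{f'(t)^2}{f'(b)},\qquad U(t)=\frac\chi b\,tf'(t)+Q\big(f;\rho,h(t)\big).$$
By Cauchy–Schwarz, $h(t)\ge0$. Also $U(b)=b/\chi+B$.

**Lemma 3.** *Under $\mathbb P_z$, we have $\ell(z)\to\sqrt{b\xi_t(a,b)}-\sqrt{a\xi_s(a,b)}$ in probability. Moreover, in probability and uniformly in $t$,*
$$\max\{\ell(z_x,y):y\in S,\ \langle y,z_y\rangle=t\}\ \to\ U(t)-\chi_x\xi_s(a,t).$$

*Proof.* Write $s=\langle x,z_x\rangle$ and $t=\langle y,z_y\rangle$. The function
$$-\frac{\chi_x}a\,s\,\xi_s(s,t)+\frac{\chi_y}b\,t\,\xi_t(s,t)$$
is a linear combination of the covariances of $\ell(x,y)$ with the coordinates of $\nabla\ell(z)$. Its gradient at $z$ is $\Lambda(z)$. It is therefore the conditional mean of $\ell(x,y)$. The first claim follows, since the conditional variance is $O(1/d)$.

On the slice, write $y=(t/b)z_y+v$, where $v\perp z_y$ and $|v|^2=1-\rho$. Before conditioning, $\ell(z_x,y)$ has covariance $f(\rho+R)/d$, with $R=\langle v,v'\rangle$. The gradient $\nabla\ell(z)$ splits into three independent parts:

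- The tangential $x$-gradient is uncorrelated with this field.
- Conditioning on the tangential $y$-gradient subtracts $f'(t)^2R/(f'(b)d)$ from the covariance.
- Conditioning on the two radial derivatives subtracts a constant.

The centered conditional field is thus an $(f,\rho,h(t))$-glass plus a constant of variance $O(1/d)$. Fact 1 gives the limit for each $t$. By the gradient bound, the slice maxima are equicontinuous in $t$, so the convergence is uniform. ∎

The next inequality controls deviations to every other slice, including those of negative overlap.

**Lemma 4.** *Let $f$ have degree at least two and suppose $\chi<\sigma$. Put $c_0=(\sigma-\chi)^2f''(b)/(2b\sigma)$. For all $|t|\le\sqrt b$,*
$$U(t)\le U(b)+\Delta\,(t-b)-c_0(t-b)^2 .$$

*Proof.* We use $f'(b)=b/\chi^2$, $\sigma^2f''(b)\le1$, and
$$\Delta=\chi^{-1}-\sigma^{-1}-(\sigma-\chi)f''(b).$$

*Case 1: $|t|\le b$.* Extend $\varphi$ to the left of $b$ by the constant $\sigma$, and use it as a trial function in (1). This gives
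$$U(t)\le B+\frac12\Big(\sigma f'(b)+\frac b\sigma\Big)-\frac{W(t)^2}{2b\sigma},\qquad W(t)=\chi\sigma f'(t)-t,$$
with equality at $t=b$. Let $k=1-\chi\sigma f''(b)$. Then $k\ge1-\chi/\sigma\ge(\sigma-\chi)\sqrt{f''(b)}$. Since $|f''|\le f''(b)$ on $[-b,b]$,
$$W(t)\ge W(b)+k(b-t),\qquad W(b)=b\sigma(\chi^{-1}-\sigma^{-1})>0.$$
Squaring gives $U(t)-U(b)\le\Delta(t-b)-k^2(t-b)^2/(2b\sigma)$, which suffices.

*A comparison model.* For the remaining cases we may assume $b<1$. Define $\tilde f(t)=f(t)+(b/\sigma^2-f'(b))t$. Its linear coefficient is at least $b(\sigma^{-2}-f''(b))\ge0$. The pair $(\tilde f,b)$ has the same $\varphi$ and $B$ as $(f,b)$, and $\tilde\chi=\sigma$. Let $\tilde h,\tilde U$ be the associated functions. We claim that
$$\tilde U(t)\le Q\big(\tilde f;0,\tilde f'(0)\big)\le b/\sigma+B=\tilde U(b).\tag{5}$$

The second inequality follows by using the extended $\varphi$ as a trial function. For the first, consider the auxiliary mixture $s+\tilde f(t)-\tilde f(0)+\theta t$, with $\theta>0$, at the point $(1,b)$. Its matrix $M$ is diagonal and positive definite. Its loss is a linear function of $x$ plus a glass $H(y)$. Under $\mathbb P_z$, the linear function equals $-1$ at $z_x$. Lemma 3 then gives $\max_SH\ge\tilde U_\theta(t)-o(1)$ under $\mathbb P_z$, where $\tilde U_\theta$ is associated with $\tilde f+\theta t$. By Lemma 2, the same bound holds under the original law up to $C\eta$, for every $\eta>0$. Apply Fact 1 and let $\theta\to0$, using the continuity of $Q$ in $h$. This proves (5).

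We need one more observation. Let $b<t\le\sqrt b$ and $h,h'\ge0$. Let $\omega$ be the value at $\rho$ of the minimizer of $Q(f;\rho,h)$, with $\omega=0$ if $\rho=1$. Then
$$Q(f;\rho,h')\le Q(f;\rho,h)+\tfrac\omega2(h'-h),\qquad\omega\sigma f''(t)\le1.\tag{6}$$
The first inequality uses that minimizer as a trial function. The second follows from Lemma 1(1) and $f''(t)^2\le f''(b)f''(\rho)$.

*Case 2: $t>b$.* Put $r=f'(t)-f'(b)$. A direct computation gives $h(t)-\tilde h(t)=r^2(\sigma^2-\chi^2)/b$. By (6),
$$U(t)-\tilde U(t)\le t\Big(\frac1\chi-\frac1\sigma\Big)-(\sigma-\chi)\frac{tr}b+\frac{\omega r^2(\sigma^2-\chi^2)}{2b}.$$
Also $U(b)-\tilde U(b)=b(\chi^{-1}-\sigma^{-1})$. Using (5),
$$U(t)-U(b)-\Delta(t-b)\le(\sigma-\chi)\Big[(t-b)f''(b)-\frac{tr}b+\frac{\omega r^2(\sigma+\chi)}{2b}\Big].$$
We have $(t-b)f''(b)\le r\le(t-b)f''(t)$, so (6) gives $\omega r\le(t-b)/\sigma$. The bracket is therefore at most $-r(t-b)(\sigma-\chi)/(2b\sigma)$. The right side is then at most $-c_0(t-b)^2$.

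*Case 3: $t=-u$ with $u>b$.* Split $f'$ into even and odd parts, so that $f'(\pm u)=e\pm o$. Since the coefficients are nonnegative,
$$0\le o\le uf''(u),\qquad e\ge f'(b)-bf''(b)>0 .$$
Moreover $h(-u)-h(u)=4eo\chi^2/b$. By (6),
$$U(-u)-U(u)\le-\frac{2\chi e}b(u-\omega\chi o)\le-2u\Big(\frac1\chi-\chi f''(b)\Big)\Big(1-\frac\chi\sigma\Big)=-2u(\Delta+2bc_0).$$
Adding the bound of Case 2 at $u$ gives $U(-u)\le U(b)-\Delta(u+b)-c_0(u+b)^2$. ∎

## C Proof of Theorems 1 and 2

Fix any solution $(a,b)$ of (2). By Lemma 1(3), the results of Appendix B apply. In Sections C.1–C.3 we work under $\mathbb P_z$, and we define defects and frames with $z$ in place of $m$. Every statement has a counterpart obtained by exchanging the players and negating $\ell$.

### C.1 Averaging over a frame

Let $J(t)=\int_a^1\xi_{ss}(s,t)\varphi_x(s)\,ds$. By Lemma 1(1), $J(b)=B_x$.

**Lemma 5.** *For all $n$ and $\delta>0$, $(n,\delta)$-frames exist whp. Given $\varepsilon>0$, take $n$ large enough and then $\delta$ small enough. Then whp every $(n,\delta)$-frame $\mu^\circ$ satisfies*
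$$\ell(\mu^\circ,y)\le\ell(z_x,y)-J(\langle y,z_y\rangle)+\varepsilon\qquad\text{for all }y\in S.\tag{7}$$

*Proof.* If $a=1$, then $J=0$ and $n$ copies of $z_x$ form a frame. Every point of a frame is within $\sqrt{2\delta}$ of $z_x$, which gives (7).

Let $a<1$, and let $\mathcal B_x=\{v\perp z_x:|v|^2=1-a\}$. For $v\perp z_x$, define
$$K(v,y)=\ell(z_x+v,y)-\ell(z_x,y)-\langle\nabla_x\ell(z_x,y),v\rangle .$$
Under the original law, the covariance of $\ell(z_x+v,y)$ with $\nabla\ell(z)$ is affine in $v$. So $K$ is independent of $\nabla\ell(z)$ and is unaffected by the conditioning. Its covariance is
$$d^{-1}\big[\xi(a+R,\tau)-\xi(a,\tau)-\xi_s(a,\tau)R\big],\qquad R=\langle v,v'\rangle,\quad\tau=\langle y,y'\rangle.\tag{8}$$
In particular, $K(v,z_y)=\ell(z_x+v,z_y)-\ell(z)$ is a $(\xi(\cdot,b),a,0)$-glass. Fact 2, applied to its negative, gives frames.

For $\theta\in(0,1)$, let
$$\Phi(y)=\max\ \frac1n\sum_{i=1}^n\big[\theta K(v_i,y)-K(v_i,z_y)\big],$$
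where the maximum is over orthogonal $v_1,\dots,v_n\in\mathcal B_x$. Fix $y\in S$ and let $t=\langle y,z_y\rangle$. By (8), the summand is an $(f,a,0)$-glass with
$$f=\xi(\cdot,b)-2\theta\,\xi(\cdot,t)+\theta^2\xi(\cdot,1).$$
Bound the average by the maximum, and apply Fact 1 with trial function $\varphi_x$:
$$\mathbb E\Phi(y)\le B_x-\theta J(t)+C\theta^2+o(1).$$
The error is uniform in $y$, because $\mathbb E\Phi(y)$ depends only on $t$ and is Lipschitz in $y$.

For a fixed orthogonal family, the summands are independent by (8). Their average has variance at most $C/(nd)$. The Borell–TIS inequality gives
$$\mathbb P_z\big(\Phi(y)>\mathbb E\Phi(y)+\theta^2\big)\le e^{-cn\theta^4d}.$$
The sphere has a $\theta$-net of at most $(3/\theta)^d$ points, and $\Phi$ is $C\theta$-Lipschitz whp. Hence, for $n\ge C\theta^{-4}\log(3/\theta)$, whp
$$\Phi(y)\le B_x-\theta J(\langle y,z_y\rangle)+C\theta^2\qquad\text{for all }y\in S.\tag{9}$$

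If $\delta$ is small in terms of $n$ and $\theta$, Gram–Schmidt moves the points of any $(n,\delta)$-frame by at most $\theta^2$ to points $z_x+v_i$, with $v_i\in\mathcal B_x$ orthogonal. These satisfy $K(v_i,z_y)\le-B_x+C\theta^2$. Then (9) gives
$$\frac1n\sum_iK(v_i,y)\le-J(\langle y,z_y\rangle)+C\theta .$$
The linear term in the definition of $K$ averages to at most $C/\sqrt n$, since $|\frac1n\sum_iv_i|\le n^{-1/2}$. Taking $\theta$ small proves (7). ∎

### C.2 Frames are approximate equilibria

Take $\varepsilon\in(0,1)$, and let $\mu^\circ,\nu^\circ$ be frames as in Lemma 5. Write $t=\langle y,z_y\rangle$. Lemma 3 and (7) give, whp and for all $y\in S$,
$$\ell(\mu^\circ,y)\le U(t)-\psi_y(t)+2\varepsilon .$$

By Assumption 1(ii), $\psi_y$ is a nonnegative combination of $t$ and even powers of $t$. It is therefore convex on $\mathbb R$. Since $U(b)-\psi_y(b)=V$, Lemma 4 yields
$$U(t)-\psi_y(t)\le V+\big(\Delta_y-\psi_y'(b)\big)(t-b)-c_0(t-b)^2 .$$
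By (2), the middle term vanishes if $b<1$. It is nonpositive if $b=1$, since then $t\le b$. Thus the slack $\Theta(y)=V+2\varepsilon-\ell(\mu^\circ,y)$ satisfies $\Theta(y)\ge c_0(t-b)^2$.

Next, (7), the identity $J(b)=B_x$ and the limit of $\ell(z)$ in Lemma 3 give
$$\ell(z)+B_y-\ell(z_x,y)\le\Theta(y)+C|t-b| .$$
As $\Theta\le C$, the two bounds together give $D_y^2\le C\Theta$. The same argument applies to the other player. So whp, for all such frames and all $x,y\in S$,
$$\ell(\mu^\circ,y)\le V+2\varepsilon-cD_y(y)^2,\qquad\ell(x,\nu^\circ)\ge V-2\varepsilon+cD_x(x)^2.\tag{10}$$

It follows that $|\mathrm{val}(\ell)-V|\le2\varepsilon$ and $\mathrm{NI}(\mu^\circ,\nu^\circ)\le4\varepsilon$. For arbitrary $\mu,\nu$, it also follows that
$$\mathrm{NI}(\mu,\nu)\ge\ell(\mu,\nu^\circ)-\ell(\mu^\circ,\nu)\ge c\Big(\int D_x^2\,d\mu+\int D_y^2\,d\nu\Big)-4\varepsilon.\tag{11}$$

### C.3 The barycenters

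**Lemma 6.** *For each $\varepsilon\in(0,1)$, whp the barycenters of every $\varepsilon$-MNE are within $C\varepsilon^{1/4}$ of $z$.*

*Proof.* We treat player $y$. If $b=1$, then $|y-z_y|^2\le2D_y(y)$, and (11) suffices. Let $b<1$.

Choose frames $\mu^\circ=\{x_i\}$ and $\nu^\circ$ satisfying (10), with $1/n\le\varepsilon$ and $\delta\le\varepsilon$. Select the $x_i$ as measurable functions of $\ell(\cdot,z_y)$. Let
$$\mathcal N=\{\nu:\min_x\ell(x,\nu)\ge V-3\varepsilon\}.$$
This set contains $\nu^\circ$ and the second component of every $\varepsilon$-MNE. The barycenter of $\nu^\circ$ is within $(1/n+3\delta)^{1/2}$ of $z_y$. It therefore suffices to show that the barycenters of $\mathcal N$ form a set of diameter at most $C\varepsilon^{1/4}$.

Let $P$ be the projection orthogonal to $z_x,x_1,\dots,x_n$, and put $\Gamma(y)=\frac1n\sum_iP\nabla_x\ell(x_i,y)$. For $\nu\in\mathcal N$, (10) has two consequences. First, $\int D_y^2\,d\nu\le C\varepsilon$. Second, the average of $\ell(\cdot,\nu)$ over $\mu^\circ$ is within $5\varepsilon$ of its minimum on $S$. By smoothness, its squared spherical gradient has $\mu^\circ$-average at most $C\varepsilon$. Hence $|\int\Gamma\,d\nu|\le C\sqrt\varepsilon$.

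Move each $y$ to a nearest point $z_y+w$ with $w\perp z_y$ and $|w|^2=1-b$. The displacement is at most $CD_y(y)$. Let $\nu'$ be the resulting law of $w$, and let $\tilde K(w)=\ell(z_x,z_y+w)-\ell(z)$. Then
$$\Big|\int\Gamma(z_y+w)\,d\nu'\Big|\le C\sqrt\varepsilon,\qquad\int\tilde K\,d\nu'\ge B_y-C\sqrt\varepsilon.\tag{12}$$

Condition on the $\sigma$-field $\mathcal F$ generated by $\ell(\cdot,z_y)$ and $\ell(z_x,\cdot)$. It determines $\nabla\ell(z)$, the $x_i$ and $\tilde K$. For fixed $x_i$, the field $\Gamma(z_y+w)-\Gamma(z_y)$ is uncorrelated with both conditioning fields. Its coordinates in the range of $P$ are thus conditionally independent centered Gaussian fields, with covariance $k(\langle w,w'\rangle)/d$, where
$$k(R)=\frac1{n^2}\sum_{i,j}\big[\xi_s(\langle x_i,x_j\rangle,b+R)-\xi_s(\langle x_i,x_j\rangle,b)\big].$$
The coefficients of $k$ are nonnegative and at most those of $k_1(R)=\xi_s(1,b+R)-\xi_s(1,b)$. Also $k'(0)\ge c_{11}$.

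We can therefore represent this field as $AF(w)$. Here $A$ is a Gaussian matrix as in Fact 6, and $F(w)$ is a direct sum of multiples of tensor powers of $w$, with $\langle F(w),F(w')\rangle=k(\langle w,w'\rangle)$.

Let $T$ be the $\mathcal F$-measurable set of vectors $\int F\,d\nu'$, over all $\nu'$ satisfying the second inequality in (12). Let $H$ be an independent Gaussian field with covariance $k_1/d$. For $\theta>0$, the Gaussian width of $T$ divided by $\sqrt d$ is at most
$$\mathbb E\Big[\sup_{\nu'}\int H\,d\nu'\ \Big|\ \mathcal F\Big]\le\frac{\mathbb E[\max_w(\tilde K+\theta H)\mid\mathcal F]-B_y+C\sqrt\varepsilon}\theta\le C\theta+\frac{C\sqrt\varepsilon}\theta\quad\text{whp}.$$
The last step is Fact 1 with trial function $\varphi_y$.

Take $\theta=\varepsilon^{1/4}$. Fact 6 gives $|u|\le|Au|+C\varepsilon^{1/4}$ on $T-T$. For $\nu_1,\nu_2\in\mathcal N$ and $u=\int F\,d(\nu_1'-\nu_2')$, (12) gives $|Au|\le C\sqrt\varepsilon$. Hence $|u|\le C\varepsilon^{1/4}$. The first block of $F(w)$ is $\sqrt{k'(0)}\,w$, so the barycenters of $\nu_1$ and $\nu_2$ differ by at most $C\varepsilon^{1/4}$. ∎

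### C.4 Conclusion

Fix a target accuracy $\varepsilon$, and choose $\varepsilon_1\ll\varepsilon$. Choose $n$ and $\delta\ll\varepsilon^4$ such that (10) holds with $\varepsilon_1$ for all $(n,2\delta)$-frames. Then choose $\varepsilon_2\ll\delta^4$ and $\eta\ll\varepsilon_2$.

Let $E_z$ be the event that:

- the regularity bounds hold, and $(n,\delta/2)$-frames exist;
- (10) and (11) hold with $\varepsilon_1$;
- the conclusion of Lemma 6 holds at the accuracies $2\delta$ and $\varepsilon_2$.

Its probability under $\mathbb P_z$ tends to one, and is independent of $z$ by rotation invariance. By Lemma 2, whp the original $G$ is within $2\eta\sqrt d$ of some $G'\in E_{z^*}$.

Values and NI errors in the two games differ by at most $C\eta$. An exact MNE for $G$ is thus an $\varepsilon_2$-MNE for $G'$, and so
$$|m-z^*|\le C\varepsilon_2^{1/4}.\tag{13}$$
Consequently, defects computed from $(G,m)$ and from $(G',z^*)$ differ by at most $\delta/2$. The properties defining $E_{z^*}$ now give all three parts of Theorem 2, and $|\mathrm{val}(\ell)-V|\le\varepsilon$.

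Finally, the argument applies to any solution of (2), and identifies it as the limit of $(|m_x|^2,|m_y|^2)$. The solution is therefore unique. This completes the proof of Theorem 1. ∎

## D Proof of Theorem 3

### D.1 The algorithm

Assume (3), and take $n,\delta$ from Theorem 2. Let $\delta'\ll\delta$. By Lemma 2(2) and (13), a dimension-free number of gradient evaluations gives $\hat z\in\mathcal Z$ with $|\hat z-m|\le\delta'$ whp. We construct a frame for player $x$; the construction for $y$ is symmetric. If $a=1$, take $n$ copies of $\hat z_x$.

Otherwise, fix a large integer $k$, and put $\tau=(1-a)/k$ and $s_j=a+j\tau$. Let $\varrho_j$ be the semicircle law of variance $\xi_{ss}(s_j,b)$. Choose polynomials $p_j$ concentrated near the lower edge of its support, so that
$$\int p_j^2\,d\varrho_j=1,\qquad\int\lambda\,p_j(\lambda)^2\,d\varrho_j(\lambda)\le-2\sqrt{\xi_{ss}(s_j,b)}+\delta'.$$
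For each of the $n$ particles in turn, start at $x^0=\hat z_x$ and iterate
$$x^{j+1}=x^j+\sqrt\tau\,u_j,\qquad u_j=p_j\big(\nabla_x^2\ell(x^j,\hat z_y)\big)\zeta_j,\qquad0\le j<k,$$
with fresh independent $\zeta_j\sim N(0,I/d)$. Output $x^k/|x^k|$.

We first control the Hessians along the path. At a fixed $(x,y)$, the matrix $\nabla_x^2\ell$ is a GOE matrix of variance $\xi_{ss}(|x|^2,|y|^2)$, up to a perturbation of rank two. The spectral average of a fixed Lipschitz function is $O(1/d)$-Lipschitz in $G$, so its deviations have probability $e^{-\Omega(d^2)}$. A union bound over a net, with the regularity bounds, shows that each spectral moment converges to its semicircle value uniformly over $|x|,|y|\le2$.

Conditionally on $G$ and the past, linear and quadratic forms in $\zeta_j$ concentrate. By induction, up to $o(1)$ errors:

- $|x^j|^2=s_j$ and $|u_j|=1$;
- $u_j$ is orthogonal to $\hat z_x$, to the current gradient, and to all earlier increments of all particles;
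- $\langle u_j,\nabla_x^2\ell(x^j,\hat z_y)u_j\rangle\le-2\sqrt{\xi_{ss}(s_j,b)}+\delta'$.

Taylor's formula gives
$$\ell(x^k,\hat z_y)-\ell(\hat z)\le-\sum_{j<k}\tau\sqrt{\xi_{ss}(s_j,b)}+\delta'+Ck^{-1/2}+o(1).$$
Since $g_x=0$, the sum tends to $B_x$ as $k\to\infty$. The outputs have inner products $a+o(1)$ with one another and with $\hat z_x$. For large $k$ and small $\delta'$, they form an $(n,\delta)$-frame. By Theorem 2(2), the two frames form an $\varepsilon$-MNE.

Since $\ell$ is a polynomial of fixed degree, interpolation along a line expresses each Hessian-vector product through a bounded number of gradients. The total number of gradient evaluations is therefore independent of $d$.

Both stages consist of boundedly many gradient evaluations, inner products, linear combinations and normalizations. Whp all vectors involved are bounded, and those being normalized are bounded away from zero. Given the seed, the outputs are $O(1/\sqrt d)$-Lipschitz in $G$ on this event. Kirszbraun's theorem extends them to all $G$, so the method is stable. This proves part 1.

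### D.2 The lower bound

Suppose $g>0$. By symmetry, assume $g_y\ge g/2$, so that $b<1$. Condition on the seed of the method. For $z\in\mathcal Z$, let $\pi$ be the metric projection onto the convex set $\{w\perp z_y:|w|^2\le1-b\}$.

Under $\mathbb P_z$, the field $\tilde K(w)=\ell(z_x,z_y+w)-\ell(z)$ is a $(\xi(a,\cdot),b,0)$-glass. In orthonormal bases adapted to $z$, its standard Gaussian coefficients are normalized linear combinations of disjoint sets of entries of $G$. They are thus orthonormal coordinates of $G$, independent of $\nabla\ell(z)$. Conditionally on the orthogonal complement of these coordinates, each $\pi\circ A_i$ is an $L/\sqrt d$-Lipschitz function of them.

Fact 3 and a union bound show that, for small enough $c_L$ and $N\le e^{c_Ld}$, whp under $\mathbb P_z$,
$$\tilde K\big(\pi(A_i(G))\big)\le B_y-g_y/2\qquad\text{for all }i\le N.\tag{14}$$

For $y\in S$, we have $|y-z_y-\pi(y)|\le C|\langle y,z_y\rangle-b|$. With the gradient bound, this gives
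$$B_y-\tilde K(\pi(y))\le C\,D_y(y).\tag{15}$$

Let $E_z$ be the event that the regularity bounds, (14) and (11) hold, the last with $\varepsilon\ll g^2$. By Lemma 2, whp the original $G$ is within $2\eta\sqrt d$ of some $G'\in E_{z^*}$.

Every point $y=A_i(G)$ in the support of $\nu$ is within $2L\eta$ of $A_i(G')$. If $\eta$ is small in terms of $L$ and $g$, then (14) and (15) give $D_y(y)\ge cg$, with the defect computed from $(G',z^*)$. By (11), the pair $(\mu,\nu)$ has NI error at least $cg^2$ in the game $G'$, whatever its weights. Its error in the game $G$ differs by at most $C\eta$. Taking $\eta$ small proves part 2, with $c$ independent of $L$. ∎

### D.3 Stability of L-DA and WFR-DA

On the sphere, an iteration of either algorithm has the form
$$x_i\leftarrow\Pi\Big(x_i+P_{x_i}\Big[-\eta\sum_jw_y^j\nabla_x\ell(x_i,y_j)+\sqrt{2\eta/\beta}\,W_i\Big]\Big),\qquad w_x^i\propto w_x^i\exp\Big(-\eta'\sum_jw_y^j\ell(x_i,y_j)\Big),$$
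with opposite signs for player $y$. Here $\Pi$ is normalization, $P_x$ is the tangential projection, and $W_i\sim N(0,I)$. L-DA has $\eta'=0$, and WFR-DA has $\beta=\infty$.

**Lemma 7.** *Fix the number of iterations and the step sizes. Suppose that $d/\beta$ is bounded, that there are at most $e^d$ particles, and that the initialization is independent of $G$. Then any output supported on the iterates is $L$-stable, with $L$ independent of $d$ and of the number of particles.*

*Proof.* Whp all noise increments have norm $O(1)$. Fix such a seed, and let $G,G'$ satisfy the regularity bounds. Let $e_k$ be the largest discrepancy between the two runs after $k$ steps, over all positions and unnormalized log-weights.

The normalized weight vectors differ by at most $2e_k$ in $\ell^1$ norm. The map $\Pi$ is applied to vectors of norm at least one, where it is 1-Lipschitz. Since the weights sum to one,
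$$e_{k+1}\le C'\big(e_k+\|G-G'\|/\sqrt d\big),\qquad e_0=0,$$
with $C'$ independent of $d$ and of the number of particles. Iterate this bound, and extend each position map to all $G$ by Kirszbraun's theorem. ∎
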